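# Structured Perceptron and the Price of Exact Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact search is usually treated as a concession to running time. We show that for large-margin linear models, exact search can be exponentially worse than greedy search, and that no choice of features repairs this. We give a family of two-tag, first-order tagging problems of length $n$ on which greedy search with early update converges in $O(n^4)$ updates. Yet under every feature map or kernel shared by the family, the mistake bound $R^2/\delta^2$ for exact search is $2^{\Omega(n)}$ on some member.

This is one end of a trade-off. Suppose a binary tagging family has greedy bound $M$ and must be decoded by a fixed search tree with $k$ rounds, and let $m=\lceil n/k\rceil$. In the worst case, the best attainable bound is $(M/m^4)^{(1\pm o(1))m}$ as $M/m^4\to\infty$. We also determine when one fixed search tree can replace another with polynomial loss of margin, and with what exponent. Consequences include an exponential number of updates for the exact perceptron with polynomially bounded count features, and an exponential gap in weight norm between globally and locally normalized models.

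## 1 Introduction

The structured perceptron (Collins, 2002) and conditional random fields (Lafferty et al., 2001) predict by maximizing one linear score over all outputs. When that maximization is too expensive, it is replaced by greedy or beam search. Theory has mostly asked how much of the original guarantee survives the replacement (Kulesza and Pereira, 2007; Xu et al., 2009).

Huang et al. (2012) gave a general answer for the perceptron. Each search method has a *confusion set*, consisting of the comparisons that the model must get right. A perceptron that updates only on violated comparisons makes at most $R^2/\delta^2$ updates, where $R$ and $\delta$ are the diameter and margin of that set. This yields three conditions on the data: standard, greedy and beam separability. They observed that the third implies the other two.

Their framework lets us turn the usual question around. If a task is easy to learn with inexact search, is it also easy to learn with exact search, given free inference and the best possible features? Earlier results suggest so. Multiclass argmax models can represent tree-structured classifiers (Daniely et al., 2012), and globally normalized models can represent locally normalized ones (Andor et al., 2016). Neither result controls the margin.

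We show that the margin cannot be preserved, and we determine how much is lost. Throughout, scores are linear in the weights. The features are chosen for a family of datasets and the weights separately for each member. Our contributions are as follows.

- For the task of tagging everything from the first trigger word onward, the greedy bound is $O(n^4)$, while the exact-search bound is $2^{\Omega(n)}$ under every feature map (Section 3).
- We prove nearly matching upper and lower bounds for every number of search rounds, when the greedy bound is large relative to the number of tags per round. For binary tagging, a greedy bound $M$ can become $\exp(\Omega(M^{1/4}))$ under exact search, and never needs to exceed $\exp(O(M^{1/4}\log 2n))$ (Section 4).
- One fixed search tree can replace another with polynomial loss if and only if it is obtained by merging consecutive rounds. The exponent is the largest number of rounds merged. For beam search on binary tags without state merging, the exponent at width $2^l$ is $l+1$, measured by robustness to score perturbations (Section 5).
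- We derive lower bounds on actual perceptron updates and on the norm of conditional random fields. We also show that beam separability can be exponentially more demanding than greedy and standard separability together (Section 6).

None of these results uses a complexity assumption.

## 2 Structured Perceptron on Search Trees

We use the notation of Huang et al. (2012). A **training scenario** $S=\langle D,\Phi,C\rangle$ consists of a finite dataset, a feature map, and a confusion set of triples $(x,c,c')$ in which $c$ is correct and $c'$ is wrong. Features may lie in any real Hilbert space, so kernels are included. Write $\Delta\Phi(x,c,c')=\Phi(x,c)-\Phi(x,c')$ and

$$R(S)=\max_{C}\|\Delta\Phi\|,\qquad \delta(S)=\max_{\|\mathbf u\|=1}\min_{C}\ \mathbf u\cdot\Delta\Phi .$$

The **ratio** of $S$ is $R(S)/\delta(S)$ if $S$ is separable, and $\infty$ otherwise. It is always at least 1. A triple in $C$ is a **violation** for $\mathbf w$ if $\mathbf w\cdot\Delta\Phi\le0$.

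**Theorem 1** (Huang et al., 2012, Theorem 2). *On a separable scenario, a perceptron that starts at zero and updates only on violations makes at most $R^2(S)/\delta^2(S)$ updates.*

The next definition covers exact and greedy search at once.

**Definition 1.** A **search tree** $T$ is a rooted tree whose leaves are the labels and whose internal nodes have at least two children. We identify a node with the set of labels below it. In each **round**, the search moves to the child $c$ that maximizes $\mathbf w\cdot\Phi(x,c)$. Its confusion set is

$$C_T(D)=\{(x,c,c')\mid (x,y)\in D,\ c\ne c'\text{ are siblings},\ y\in c\}.$$

The tree is the same for all inputs unless we say otherwise.

The tree of depth one gives exact search and the standard confusion set. The tree of prefixes gives greedy search and the greedy confusion set. Other trees give blockwise, right-to-left or coarse-to-fine decoding. For any tree, the first wrong move is a violation, so Theorem 1 covers early update (Collins and Roark, 2004).

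Features designed for a single dataset could simply store its labels. We therefore ask for features that serve a whole family of possible targets.

**Definition 2.** A finite family $\mathcal F$ of datasets is **$\rho$-separable for $T$** if there is one feature map $\Phi$ such that $\langle D,\Phi,C_T(D)\rangle$ has ratio at most $\rho$ for every $D\in\mathcal F$. We write $\rho_T(\mathcal F)$ for the infimum of such $\rho$.

Thus $\rho_T(\mathcal F)^2$ is the best guarantee that Theorem 1 can give after unlimited feature engineering.

## 3 No Features Can Rescue Exact Search

### 3.1 The First-Trigger Problem

**Definition 3.** Fix $n\ge1$, $\rho\ge36$ and $d\ge n\rho^2\lceil\log_2\rho\rceil$, and put $\eta=3/\rho$. An input is a sequence of word vectors $x_1,\dots,x_n\in\{\pm1\}^d$. For a target $\theta\in\{\pm1\}^d$, let $s_i=\theta\cdot x_i/d$.

The input has **index** $j\le n$ if $s_1,\dots,s_{j-1}\le\eta$ and $s_j\ge2\eta$. It has index $n+1$ if all $s_i\le\eta$. Given distinct labels $y^1,\dots,y^{n+1}$, the dataset $D_\theta$ contains every input that has an index, with label $y^j$ for index $j$. The **first-trigger family** is $\mathcal F_{n,\rho}=\{D_\theta\}_\theta$.

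By default the label set is $\{0,1\}^n$ and $y^j=0^{j-1}1^{n+1-j}$.

**Lemma 1.** *The family $\mathcal F_{n,\rho}$ is $\rho$-separable for greedy search, using first-order features.*

*Proof.* Start in tag 0. A transition $0\to1$ at position $i$ contributes the vector $(x_i/\sqrt d,\,-3\eta/2)$. A transition $1\to0$ contributes $(\mathbf 0,-1)$, and other transitions contribute nothing. After a correct prefix, the unit vector $(\theta/\sqrt d,1)/\sqrt2$ prefers the correct tag by at least $\eta/(2\sqrt2)$. The diameter is at most $\sqrt{1+1/64}$, so the ratio is below $3/\eta=\rho$. □

### 3.2 From Features to Polynomials

The first step removes the feature map by averaging. For $v\in\mathbb R^n$ with $\|v\|_1\le1$, define a probability distribution on targets and inputs by

$$\mu_v(\theta,x)=2^{-d(n+1)}\prod_{t=1}^d\Big(1+\theta_t\sum_{i=1}^n v_ix_{it}\Big).$$

Under $\mu_v$ the input $x$ is uniform, whatever $v$ is. Each $s_i$ is an average of $d$ independent signs with mean $v_i$. By Hoeffding's inequality,

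$$\Pr[s_i>v_i+\eta]\le e^{-d\eta^2/2},\qquad \Pr[s_i<v_i-\eta]\le e^{-d\eta^2/2}.\tag{1}$$

**Lemma 2.** *Let $\mathbf u(\theta)$ and $\Psi(x)$ be vectors of norm at most 1. Then $F(v)=\mathbb E_{\mu_v}[\mathbf u(\theta)\cdot\Psi(x)]$ is a polynomial. If $P$ is its part of total degree at most $q$, then $|F(v)-P(v)|\le\|v\|_2^{q+1}$ whenever $\|v\|_1\le1$.*

*Proof.* For $I\subseteq\{1,\dots,d\}$ let $\chi_I(x)=\prod_{t\in I}\sum_i v_ix_{it}$. Taking expectations under uniform distributions, put

$$\mathbf a_I=\mathbb E\Big[\mathbf u(\theta)\prod_{t\in I}\theta_t\Big],\qquad \mathbf b_I=\mathbb E[\Psi(x)\chi_I(x)].$$

Expanding $\mu_v$ gives $F(v)=\sum_I\mathbf a_I\cdot\mathbf b_I$, and term $I$ is homogeneous of degree $|I|$ in $v$. The claim is clear for $v=0$. Otherwise the $\chi_I$ are orthogonal with $L^2$ norms $\|v\|_2^{|I|}$. Bessel's inequality gives

$$\sum_I\|\mathbf a_I\|^2\le1,\qquad \sum_I\|\mathbf b_I\|^2\,\|v\|_2^{-2|I|}\le1.$$

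Apply Cauchy–Schwarz to the terms with $|I|>q$. □

### 3.3 Each Decision Shrinks the Margin

Two scores that exchange places across a thin boundary must nearly agree along it. So the score of "trigger at position 1" nearly equals the winning score along its whole boundary, whichever later position wins there. Inside that boundary we can repeat the argument with position 2. The next lemma shows that the accuracy improves geometrically.

**Lemma 3.** *Let $m,q\ge1$, $h>0$ and $\tau\ge0$, with $mh\le1/4$ and $\varepsilon=64hq^2\le1/2$. For $1\le j\le m+1$ let*

$$K_j=\{v\in\mathbb R^m\mid \|v\|_1\le\tfrac12,\ \ v_1,\dots,v_{j-1}\le0,\ \ v_j\ge h\},$$

*omitting the last condition when $j=m+1$. Let $P_1,\dots,P_{m+1}$ be polynomials of degree at most $q$. Suppose that on each $K_j$ we have $|P_j|\le2$ and $P_j\ge P_i-\tau$ for all $i$. Then*

$$|P_{m+1}(0)-P_m(0)|\le2\varepsilon^m+2\tau .$$

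*Proof.* For $1\le i\le j\le m+1$ define the convex set

$$K_{ij}=\{v\in K_j\mid v_1=\dots=v_{i-1}=0,\ \ \|v\|_1\le\tfrac12-(i-1)h\}.$$

Set $P_0=0$ and

$$E_i=\max_{j\ge i}\ \max_{K_{ij}}|P_j-P_{i-1}|.$$

Then $E_1\le2$ and $E_{m+1}=|P_{m+1}(0)-P_m(0)|$. It suffices to prove $E_{i+1}\le\varepsilon E_i+\tau$ for $i\le m$. We do this in two parts.

**1. A short step changes little.** Each $K_{ij}$ contains a segment of length $1/4$ parallel to the basis vector $e_i$. For $j=i$ take $(h+t)e_i$, and for $j>i$ take $he_j-te_i$, where $0\le t\le1/4$ and $e_{m+1}=0$. Call its endpoints $p$ and $p'$.

Let $Q$ have degree at most $q$, with $|Q|\le E$ on $K_{ij}$, and let $v\in K_{ij}$. Markov's inequality states that a polynomial of degree at most $q$ bounded by $E$ on $[0,1]$ has derivative bounded by $2q^2E$ there. Applying it on the segments from $v$ to $p$ and to $p'$ gives

$$|\nabla Q(v)\cdot(p-v)|\le2q^2E,\qquad|\nabla Q(v)\cdot(p'-v)|\le2q^2E.$$

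Subtracting shows that $|\partial_iQ|\le16q^2E$ throughout $K_{ij}$. By iteration, $|\partial_i^{\,r}Q|\le(16q^2)^rE$ there. Taylor's formula now yields

$$|Q(v\pm he_i)-Q(v)|\le(e^{16hq^2}-1)E\le\varepsilon E/2.\tag{2}$$

The point $v\pm he_i$ need not lie in $K_{ij}$.

**2. A short step changes the winner.** Let $j>i$ and $v\in K_{i+1,j}$. Then $v\in K_{ij}$, and $v'=v+he_i$ lies in $K_{ii}$. Write

$$G=P_j-P_i=(P_j-P_{i-1})-(P_i-P_{i-1}).$$

The first bracket is bounded by $E_i$ on $K_{ij}$, and the second by $E_i$ on $K_{ii}$. Apply (2) to the first at $v$ and to the second at $v'$. This gives $|G(v)-G(v')|\le\varepsilon E_i$. By hypothesis $G(v)\ge-\tau$ and $G(v')\le\tau$. Hence $|G(v)|\le\varepsilon E_i+\tau$, as required. □

### 3.4 The Lower Bound

For $\Lambda=\rho/m^2$, define

$$L(m,\rho)=\frac1{22}\left(\frac{\Lambda}{576\lceil\log_2\Lambda\rceil^2}\right)^m.$$

**Theorem 2** (cost of one round). *Let $\rho\ge2^{20}m^2$ and $1\le j_1<\dots<j_m<j_{m+1}=n+1$. Consider $\mathcal F_{n,\rho}$ on any finite label set, and allow the search tree $T$ to depend on the input. Suppose that for a fraction $\alpha$ of all $x\in\{\pm1\}^{n\times d}$, some node contains $y^{j_1},\dots,y^{j_{m+1}}$ and has the last two of them in different children. Then*

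$$\rho_T(\mathcal F_{n,\rho})\ge\alpha L(m,\rho).$$

*Proof.* Suppose $\Phi$ gives ratio at most $\rho'$ on every $D_\theta$, with unit oracle vectors $\mathbf u(\theta)$.

**1. Normalization.** Let $X$ be the set of inputs in the hypothesis. For $x\in X$, let $c_i$ be the child of the given node that contains $y^{j_i}$. Put

$$r(x)=\max_i\|\Delta\Phi(x,c_i,c_{m+1})\|,\qquad \Psi_i(x)=\Delta\Phi(x,c_i,c_{m+1})/r(x).$$

Set $\Psi_i(x)=0$ if $x\notin X$ or $r(x)=0$.

Suppose $x\in X$ has index $j_l$ under $\theta$. Then $r(x)$ is at most twice the diameter for $D_\theta$. It is positive by separability, since $c_m\ne c_{m+1}$. Hence

$$\mathbf u(\theta)\cdot(\Psi_l(x)-\Psi_i(x))\ge\frac1{2\rho'}\quad\text{if }c_i\ne c_l.\tag{3}$$

The left side is zero if $c_i=c_l$ or $x\notin X$.

**2. Averaging.** Take $h=3\eta=9/\rho$ and $q=m\lceil\log_2\Lambda\rceil$. Since $\Lambda\ge2^{20}$, we have $mh\le1/4$ and

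$$\varepsilon=64hq^2=\frac{576\lceil\log_2\Lambda\rceil^2}{\Lambda}\le\frac14,\qquad 2^{-q}\le\Lambda^{-m}\le\varepsilon^m.$$

Place $v\in\mathbb R^m$ in coordinates $j_1,\dots,j_m$ of $\mathbb R^n$, with zeros elsewhere. Let $F_i(v)=\mathbb E_{\mu_v}[\mathbf u(\theta)\cdot\Psi_i(x)]$, and let $P_i$ be its part of degree at most $q$.

For $v\in K_l$, (1) shows that the index is $j_l$ except with probability at most $ne^{-d\eta^2/2}$. Our choice of $d$ makes this at most $2^{-q}$. Therefore $F_l(v)-F_i(v)\ge-2\cdot2^{-q}$. By Lemma 2, each truncation changes a value by at most $2^{-q-1}$. So the $P_i$ satisfy the hypotheses of Lemma 3 with $\tau=3\cdot2^{-q}$.

**3. The gap at the origin.** Under $\mu_0$, the input lies in $X$ and has index $n+1$ with probability at least $\alpha-2^{-q}$. Truncation is exact at 0, so (3) gives

$$P_{m+1}(0)-P_m(0)\ge\frac{\alpha}{2\rho'}-3\cdot2^{-q}.$$

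Lemma 3 now gives $\alpha/(2\rho')\le2\varepsilon^m+9\cdot2^{-q}\le11\varepsilon^m$. □

For exact search the root qualifies, with $m=n$ and $\alpha=1$. Write $\mathcal H_n$ for the first-trigger family with $\rho=2^{20}n^2$. Then

$$\rho_{\rm greedy}(\mathcal H_n)\le2^{20}n^2,\qquad \rho_{\rm exact}(\mathcal H_n)\ge4^n/22.\tag{4}$$

The lower bound holds even if exact search is restricted to the $n+1$ labels that occur.

## 4 The Lower Bound Is Nearly Tight

### 4.1 Features That Merge Rounds

**Definition 4.** A tree $T'$ is a **coarsening** of $T$ if they have the same labels and every node of $T'$ is a node of $T$. Its **span** is the largest distance in $T$ between a node of $T'$ and its parent in $T'$.

To merge rounds, we charge each decision a penalty that stays small when the decision is correct. Write $|f|_1$ for the sum of the absolute values of the coefficients of a polynomial $f$.

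**Lemma 4.** *For each $q\ge1$ there is a nonincreasing polynomial $f_q$ with $f_q(0)=1$, $f_q(1)=0$, $|f_q|_1\le144^q$, and $f_q(-t)\ge1+q^2t$ for all $t\ge0$.*

*Proof.* The shifted Legendre polynomials $\ell_k(t)=\sum_{i=0}^k\binom ki\binom{k+i}i(-t)^i$ are orthogonal on $[0,1]$, with $\int_0^1\ell_k^2=1/(2k+1)$. The formula shows that $\ell_k(t)\ge1$ for $t\le0$ and that $|\ell_k|_1\le\sum_i\binom ki2^{k+i}=6^k$.

Let $g=\sum_{k=0}^{q-1}(2k+1)\ell_k$. Then $\int_0^1g^2=q^2$, and $g(t)\ge q^2$ for $t\le0$. Take

$$f_q(t)=1-q^{-2}\int_0^tg^2.$$

The stated values and inequalities follow, and $|f_q|_1\le1+q^2\,36^{q-1}\le144^q$. □

**Theorem 3** (merging rounds). *Let $\mathcal F$ be $\rho$-separable for a tree $T$ with at most $A$ children per node. Let $T'$ be a coarsening of span $m$.*

*(a) If $\rho\ge m^2$, then $\rho_{T'}(\mathcal F)\le2(1152A\rho/m^2)^m$.*

*(b) For every $\rho$, we have $\rho_{T'}(\mathcal F)\le2\cdot144^{\lceil\sqrt{2\rho}\,\rceil\lceil\log_2(2mA)\rceil}$.*

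*Proof.* Let $\Phi$ witness separability for $T$. For children $c,c'$ of a node of $T$, let $\bar\Delta(x,c,c')$ be $\Delta\Phi(x,c,c')$ divided by the diameter of the feature vectors of that node's children. Set it to zero if that diameter is zero. Thus $\|\bar\Delta\|\le1$.

Fix a dataset with unit oracle vector $\mathbf u$. If $c^*$ is correct and $c$ is a wrong sibling, then $\mathbf u\cdot\bar\Delta(x,c^*,c)\ge1/(2\rho)$.

For a polynomial $f(t)=\sum_ka_kt^k$ with $N=|f|_1$, define

$$\operatorname{pen}(c)=\sum_{c'}f\big(\mathbf u\cdot\bar\Delta(x,c,c')\big),$$

where $c'$ ranges over $c$ and its siblings. Each term is linear in new weights, because

$$f(\mathbf u\cdot\bar\Delta)=\Big(\bigoplus_k\sqrt{|a_k|}\,\mathbf u^{\otimes k}\Big)\cdot\Big(\bigoplus_k\operatorname{sgn}(a_k)\sqrt{|a_k|}\,\bar\Delta^{\otimes k}\Big).$$

Both factors have norm at most $\sqrt N$, and the second does not depend on the dataset.

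A node $c$ of $T'$ is reached from its parent $c_0$ in $T'$ by a path $c_0,c_1,\dots,c_l=c$ in $T$, with $l\le m$. Give it the score $-\sum_{i=1}^l\lambda^{i-1}\operatorname{pen}(c_i)$.

(a) Take $f=f_m$, $\kappa=m^2/(2\rho)$ and $\lambda=\kappa/(4A)\le1/2$. All penalties are nonnegative, and correct nodes have penalty at most $A$. Replacing a correct node $c^*$ by a wrong sibling decreases no term of the penalty, and it increases the term $c'=c^*$ by at least $\kappa$.

Now take a correct node and a wrong sibling in $T'$. If their paths first differ at step $i$, the gap between their scores is at least

$$\lambda^{i-1}(\kappa-2A\lambda)=2A\lambda^i\ge2A\lambda^m.$$

The new feature vectors have norm at most $2A\sqrt N$. The ratio is therefore at most $2N/\lambda^m$, which gives (a).

(b) Take $\lambda=1$ and $f=(f_q)^r$, with $q=\lceil\sqrt{2\rho}\,\rceil$ and $r=\lceil\log_2(2mA)\rceil$. Penalties are again nonnegative. The correct path has total penalty at most $mA$, while a wrong path pays at least $2^r\ge2mA$ at its first error. Feature vectors have norm at most $mA\sqrt N$, so the ratio is at most $2N\le2\cdot144^{qr}$. □

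### 4.2 Rounds Against Margin

**Theorem 4** (the trade-off). *Consider binary tagging of length $n$. Let $1\le k\le n$, $m=\lceil n/k\rceil$ and $\Lambda=\rho/m^2\ge2^{20}$. Then*

$$\frac1{22}\left(\frac{\Lambda}{576\lceil\log_2\Lambda\rceil^2}\right)^m\ \le\ \sup_{\mathcal F}\ \min_{T}\ \rho_T(\mathcal F)\ \le\ 2\,(2304\,\Lambda)^m,$$

*where $\mathcal F$ ranges over families that are $\rho$-separable for greedy search, and $T$ over all search trees of depth at most $k$. If the tree may depend on the input, the lower bound holds after division by $\binom nm$.*

*Proof.* For the upper bound, decode from left to right in blocks of $m$ tags and apply Theorem 3(a) with $A=2$.

For the lower bound take $\mathcal F_{n,\rho}$, which qualifies by Lemma 1. The path from the root to $y^{n+1}$ has at most $k$ internal nodes. Each of $y^1,\dots,y^n$ leaves that path at one of them, so at least $m$ leave at the same node. Apply Theorem 2 to $m$ of these labels, with $\alpha=1$. If the tree depends on the input, some set of $m$ labels serves a fraction $\alpha\ge1/\binom nm$ of the inputs. □

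Both sides are $\Lambda^{(1\pm o(1))m}$ as $\Lambda\to\infty$. In the worst case, then, no fixed coarse-to-fine scheme has a better exponent than plain blocks.

For exact search, let $M=\rho^2$ be the greedy mistake bound. By (4), the exact bound can be $\exp(\Omega(M^{1/4}))$. By Theorem 3(b), it can always be made $\exp(O(M^{1/4}\log2n))$. The power $1/4$ is thus optimal for sentences of length polynomial in $M$.

## 5 Which Searches Can Replace Which

### 5.1 Arbitrary Search Trees

**Definition 5.** The **price** $\pi_{T\to T'}(\rho)$ is the supremum of $\rho_{T'}(\mathcal F)$ over all families that are $\rho$-separable for $T$.

**Theorem 5** (classification). *Fix search trees $T,T'$ on the same finite set of at least two labels, and let $\rho\to\infty$.*

*(a) If $T'$ is a coarsening of $T$ with span $m$, the price is $O(\rho^m)$ and $\Omega((\rho/\log^2\rho)^m)$.*

*(b) Otherwise the price grows faster than every power of $\rho$.*

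*Proof.* We first place the first-trigger problem inside $T$. Suppose $y^1,\dots,y^n$ leave the path to $y^{n+1}$ at distinct nodes, in that order. Give the child through which $y^i$ leaves the features $(x_i/\sqrt d,-3\eta/2)$. Give all other nodes containing some $y^j$ zero features, and give the remaining nodes $(\mathbf 0,-1)$. The vector from Lemma 1 has margin at least $\eta/(2\sqrt2)$, and the diameter is at most 2. So the family is $2\rho$-separable for $T$.

(a) The upper bound is Theorem 3(a). For the lower bound, choose a path $c_0,\dots,c_m$ in $T$ that attains the span. Put $y^i$ below a sibling of $c_i$, and $y^{m+1}$ below $c_m$. Theorem 2 applies to the node $c_0$ of $T'$, with $n=m$.

(b) The proof has three parts.

**1. Three labels.** Let $c$ be a node of $T'$ that is not a node of $T$, and let $a$ be the smallest node of $T$ containing it. Choose $y^1,y^2\in c$ in different children of $a$, and $y^3\in a\setminus c$. After swapping the first two if needed, $y^1$ and $y^3$ also lie in different children.

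If $y^2$ and $y^3$ share a child, use the first-trigger family with $n=2$. Otherwise use the following variant. The label is $y^3$ if $s_1,s_2\le\eta$. It is $y^i$, for $i\in\{1,2\}$, if $s_i\ge2\eta$ and $s_i\ge s_{3-i}+\eta$. Other inputs are omitted. The features above make this variant $2\rho$-separable for $T$ as well.

Take $d=\lceil\rho^3\rceil$. Let $\sigma(v)=1$ if $v_1,v_2<0$, and $\sigma(v)=-1$ otherwise. Suppose $|v_1|,|v_2|,|v_1-v_2|\ge3\eta$. By (1), except with probability $\beta=4e^{-d\eta^2/2}$, an input drawn from $\mu_v$ has a label, and that label is $y^3$ exactly when $\sigma(v)=1$.

**2. An obstruction.** Fix $q$. We claim that some finite $Z\subset\mathbb R^2$, avoiding the lines $v_1=0$, $v_2=0$ and $v_1=v_2$, admits no polynomial $P$ of degree at most $q$ with $\sigma P>0$ on $Z$.

Otherwise, compactness of the unit sphere of such polynomials gives a nonzero $P$ with $\sigma P\ge0$ everywhere off those lines. Write $P=v_1^kQ$ with $Q(0,\cdot)\not\equiv0$, and choose $t>0$ with $Q(0,\pm t)\ne0$. Near $(0,-t)$ the sign of $P$ changes across $v_1=0$, so $k$ is odd. Near $(0,t)$ it does not, so $k$ is even. This contradiction proves the claim. Rescale $Z$ so that $|z_1|,|z_2|,|z_1-z_2|\ge3$ for all $z\in Z$.

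**3. The margin.** In $T'$, the smallest node containing $c$ and $y^3$ has distinct children $c^-\supseteq c$ and $c^+\ni y^3$. Suppose $\Phi$ achieves ratio $\rho'$ for $T'$. Let $\Psi(x)$ be $\Delta\Phi(x,c^+,c^-)$ scaled to unit length, or zero if it vanishes. Form $F$ and $P$ as in Lemma 2, using the oracle vectors.

For large $\rho$, every $z\in Z$ satisfies $\sigma(z)F(\eta z)\ge1/\rho'-2\beta$. By part 2, some $z\in Z$ has $\sigma(z)P(\eta z)\le0$. Hence

$$1/\rho'\le2\beta+\|\eta z\|_2^{q+1}=O_q(\rho^{-q-1}).$$

Since $q$ was arbitrary, (b) follows. □

For example, even on two binary tags, right-to-left search cannot replace left-to-right search at polynomial cost.

### 5.2 Beam Search

A beam is not a search tree, so we measure its margin directly. Recall that the beam confusion set pairs each correct prefix with every wrong prefix of the same length.

**Definition 6.** The **robust margin** at width $b$ is the supremum of those $\delta$ for which some unit vector makes beam search correct on the dataset under every perturbation of each score by less than $\delta/2$. The **robust ratio** is the diameter of the beam confusion set divided by this margin. For a family, we optimize the shared feature map as in Definition 2.

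**Theorem 6.** *Fix $b=2^l$ and $m=l+1$, and consider beam search on binary tags without state merging. Take the worst robust ratio over families of any sentence length that are $\rho$-separable for greedy search. As $\rho\to\infty$, it is $O(\rho^m)$ and $\Omega((\rho/\log^2\rho)^m)$.*

*Proof.* If $n\le m$, nothing is pruned before the last position, so the search is exact. Theorem 2 with $n=m$ gives the lower bound. Theorem 3(a), with zero features on proper prefixes, gives the upper bound for these lengths.

For $n>m$, we delay each greedy decision by $l$ positions. Prefixes of length at most $l$ get zero features. A prefix $z$ of length $i$, with $l<i<n$, gets the vector $\bar\Delta$ that compares $z_{[1:i-l]}$ with its sibling. By induction, the beam at such a step consists of all $b$ extensions of the correct prefix of length $i-l$. Under the greedy oracle vector, they beat the other candidates by at least $1/\rho$.

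At the last step, the candidates are all completions of the correct prefix of length $n-m$. Score them with the features of Theorem 3(a) for the final $m$ tags, scaled to norm at most 1 and placed in separate coordinates. The diameter is at most 2. After normalizing the combined weight vector, every needed gap is $\Omega(\rho^{-m})$. □

Each doubling of the beam thus raises the worst-case exponent by one.

## 6 Consequences for Training

We use the family $\mathcal H_n$ from (4), with $d=O(n^5\log 2n)$. Choose $\sqrt d$ to be a multiple of $2\rho$. The features of Lemma 1 then become polynomially bounded integers when multiplied by $\sqrt d$. With them, greedy early update converges in $O(n^4)$ updates.

### 6.1 Perceptron Updates

A small margin does not by itself force many updates. With count features, the usual choice in tagging and parsing, it does.

**Corollary 1.** *Let $\Phi$ be any integer-valued feature map with standard diameter at most $R$ on $\mathcal H_n$. Run the exact-search perceptron from zero, breaking ties by a fixed order on labels. If it converges within $t$ updates on every dataset in $\mathcal H_n$, then*

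$$(n+1)(R+1)(tR+1)\ge4^n/22.$$

*For arbitrary real features, a perceptron that starts from zero and continues until every standard gap is at least $\zeta R^2(S)$, where $\zeta>0$, needs at least $\zeta4^n/22$ updates on some dataset.*

*Proof.* The final weights have norm at most $tR$, and all scores are integers. Restrict attention to $y^1,\dots,y^{n+1}$. Add one feature, with weight 1, that takes the values $0,\frac1{n+1},\dots,\frac n{n+1}$ in increasing order of tie-breaking preference. Every gap is now at least $1/(n+1)$, so the ratio is at most $(n+1)(R+1)(tR+1)$. Apply (4). In the second case, $t$ updates give ratio at most $t/\zeta$. □

### 6.2 Global and Local Normalization

Take the locally normalized model with the features of Lemma 1, and scale its oracle vector to norm $\rho\ln(n/\epsilon)$, where $0<\epsilon<1$. Each correct decision then wins by at least $\ln(n/\epsilon)$. The log-loss is at most $\epsilon$ on every sentence, with weights of polynomial norm. No conditional random field can match this.

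**Corollary 2.** *There is a distribution over targets $\theta$ and examples $(x,y)\in D_\theta$ of $\mathcal H_n$ with the following property. For every feature map with standard diameter at most $R$, and all weights with $\|\mathbf w_\theta\|\le B$, the model $p_\theta(z\mid x)\propto\exp(\mathbf w_\theta\cdot\Phi(x,z))$ satisfies*

$$\mathbb E[-\ln p_\theta(y\mid x)]\ge\ln2-11BR\,4^{-n}.$$

*Proof.* Consider the arrays $g(\theta,x,z)=\mathbf w_\theta\cdot\Delta\Phi(x,y,z)$, with $z\ne y$, that arise when $B=R=1$. They form a convex set. To mix two of them with weights $\lambda$ and $1-\lambda$, concatenate their features and their weight vectors, scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$.

By (4), this set misses the open convex set of arrays whose entries all exceed $\gamma=22\cdot4^{-n}$. A separating hyperplane therefore gives a probability distribution on $(\theta,x,z)$ under which every such array has mean at most $\gamma$. For general $B$ and $R$ the mean is at most $BR\gamma$. Finally,

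$$-\ln p_\theta(y\mid x)\ge\ln(1+e^{-g})\ge\ln2-g/2.\qquad\square$$

### 6.3 The Three Separabilities

Beam separability implies greedy and standard separability (Huang et al., 2012, Theorem 5). The converse fails exponentially in the margin, even if the features may be redesigned.

**Corollary 3.** *There is a binary tagging family of length $\mathrm{poly}(n)$ for which one feature map gives both greedy and standard ratio $\mathrm{poly}(n)$. Under every feature map, the beam confusion set of some member has ratio at least $4^n/22$.*

*Proof.* Append the $d$ bits of $\theta$ to every label of $D_\theta$. Use three separate blocks of features:

- Prefixes of length at most $n$ get the features of Lemma 1.
- Prefixes of length $n+t$, with $1\le t<d$, get $\pm e_t$ according to their last bit.
- A complete output $z\circ\theta'$ gets $\theta'/\sqrt d$, together with the indicator of $(x,z)\in D_{\theta'}$.

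The weights $(\theta/\sqrt d,1)$, $\theta/\sqrt d$ and $(\theta/\sqrt d,1)$ on these blocks give both ratios $O(d)$. However, the beam confusion set contains the standard confusion set of $\mathcal H_n$, as its prefixes of length $n$. Enlarging a confusion set cannot decrease its ratio, so (4) applies. □

## 7 Related Work and Discussions

The closest comparison of search methods that we know is by Daniely et al. (2012). They show that linear multiclass argmax models have approximation error no larger than that of trees of halfspaces, on every distribution. They also give dimension lower bounds in the reverse direction. Andor et al. (2016), following Smith and Johnson (2007), prove that global models strictly contain local ones when scores are arbitrary functions with no lookahead. Their inclusion uses local log-probabilities as global scores. These are nonlinear in the weights, and Corollary 2 shows that replacing them by linear scores can require exponential norm.

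Xu et al. (2009) study hardness and convergence for beam search with a given feature map. Our bounds optimize over all feature maps.

Margin lower bounds for all embeddings are known for binary classification (Ben-David et al., 2002; Buhrman et al., 2007). They do not directly give our result. Any two labels of the first-trigger problem can be separated with ratio at most $\rho$, and the difficulty lies only in making all comparisons through one score.

We borrow several tools. Averaging an arbitrary kernel into polynomials appears in Daniely et al. (2014). Repeated use of Markov's inequality against a priority rule goes back to Beigel (1994), and its form on convex sets to Wilhelmsen (1974). The new step is the induction in Lemma 3, where one label's score approximates all later winners on successively smaller slices. The obstruction in Theorem 5(b) is that of Minsky and Papert (1969) for the intersection of two halfspaces. Theorem 3(b) adapts the polynomial-kernel method of Klivans and Servedio (2008) and Beygelzimer et al. (2019).

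The results have limits. They are worst-case, and the constants are large, so they do not explain any particular experiment. They concern margins and norms, and are not lower bounds on dimension or sample complexity. For the plain perceptron with unrestricted real features, we bound the margin but not the number of updates. When $m$ is much larger than $\sqrt\rho$, a factor of $\log m$ remains between the upper and lower exponents.

## 8 Conclusions

For large-margin linear models, exact search does not subsume greedy search. Committing to decisions one at a time can give an exponentially larger margin than any single linear score over complete outputs. We determined this gap up to lower-order factors over a wide range of parameters, and classified the fixed search trees that can replace one another at polynomial cost. Violation-fixing training with inexact search can therefore be the better choice even when exact inference is free.
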